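# Learning Sums of Affine Subspaces over Large Alphabets using Generic Points

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic *polynomial* time algorithm that *exactly* learns, from membership and equivalence queries, any linear combination of $s$ indicator functions of affine subspaces of $R^n$. The alphabet $R$ must be large: the rationals, a finite field with more than $2ns$ elements, or $Z_k$ with every prime factor of $k$ above $2ns$. The subspaces may have any dimensions and any mutual position. The time depends on a finite alphabet only through $\log|R|$, and the algorithm returns the subspaces themselves.

It follows that, over sufficiently large alphabets, decision trees with linear tests are learnable in polynomial time under *every* distribution, with membership queries, when each path has few default branches. Binary trees of logarithmic depth are one example. A second version learns boolean trees of depth $d$ whose nodes test parities of bits, or linear equations among words of at least $3d+3$ bits. Its running time is polynomial in $2^d$ and the input length.

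For trees of unbounded depth over $GF(2)$ we do not reach polynomial time. We show that such trees with $m$ leaves can be learned under every distribution in time $n^{O(\log m)}$, with no membership queries.

## 1 Introduction

Kushilevitz and Mansour [KM93] showed that decision trees with linear operations are learnable in polynomial time with membership queries. Each leaf of such a tree is an affine subspace, which we call a *flat*. The tree is therefore a short linear combination of indicators of flats, and its Fourier spectrum has small $L_1$ norm. They also observed that the norm bound holds for linear operations modulo $k$.

Their guarantee is for the uniform distribution, and it becomes exact identification when the tree has logarithmic depth over $GF(2)$. Under other distributions, a flat of negligible size may carry most of the weight. Over a large alphabet *every* proper flat has negligible size, so accuracy under the uniform distribution says very little about the target.

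Our main result is that over a large alphabet all the flats can be found. Let

$$f=\sum_{i=1}^{s}c_i\,1_{V_i},$$

where the $V_i$ are flats in $R^n$, and the $c_i$ are rational or lie in a finite field. Suppose that $R$ is the rationals, a finite field with more than $2ns$ elements, or $Z_k$ with all prime factors of $k$ above $2ns$. Then $f$ can be identified in deterministic polynomial time from membership and equivalence queries (Theorem 4.3). Every hypothesis has at most $s$ flats, and the last one is the unique shortest representation of $f$.

No general position is assumed, and a flat need not reveal itself by a change in the value of $f$. For example, $1_A+1_B-1_{A\cap B}$ has the same value on $A\cap B$ as on the rest of $A$ and $B$. Enumerating intersections does not help, since $s$ flats may have exponentially many of them.

The proof has three parts:

- *The algorithmic tool* – A *generic query* to a flat $W$ asks for the sum of the terms whose flats contain all of $W$. We show that generic queries and equivalence queries suffice for learning a sparse combination over *any* family of sets that is closed under intersection and has short chains.
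- Over a large alphabet, a generic query can be answered by a majority vote along a curve. When the terms also carry Fourier characters, it can be answered by the deterministic algorithm of [KM93].
- A tree with $m$ leaves, out-degree at most $b$, and at most $t$ default branches on each path is a combination of at most $mb^t$ flats. Its depth plays no role.

We also treat the original model over $GF(2)$. It is remarked in [KM93] that the distribution-free algorithm of Ehrenfeucht and Haussler [EH89] does not appear to handle linear operations. We show that a different algorithm achieves the same running time, $n^{O(\log m)}$, again without membership queries (Theorem 5.7).

These results fall short of a polynomial time distribution-free algorithm for all trees with linear operations. That problem remains open over $GF(2)$. It also remains open over large alphabets when paths have many default branches.

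### 1.1 Relations to Other Works

Bshouty [Bsh95] showed that ordinary decision trees are exactly learnable in polynomial time. Another proof uses multiplicity automata [BBB+00], which also handle depth-three arithmetic circuits of small degree [KS06]. These methods rely on the coordinates. Over a finite field $R$, the single flat $\{x : x_i=x_{n/2+i}\text{ for all } i\le n/2\}$ already needs an automaton with $|R|^{n/2}$ states in the given order of variables. Jackson [Jac97] extended the Fourier method to DNF and to majorities of parities, under the uniform distribution.

The closest earlier result is that of Schapire and Sellie [SS96], who properly learn sparse multilinear polynomials. Theorem 3.7 extends their conclusion from monotone terms to arbitrary intersection-closed families. Helmbold, Sloan and Warmuth [HSW90, HSW92] learn single members of such families, and nested differences of members. Their results do not cover linear combinations.

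Several ideas below are borrowed. Growing a nonsingular submatrix by tracing a counterexample (Lemmas 3.2 and 3.3) is the method of [Ang87, BBB+00]. The triangular factorization in Lemma 3.4 goes back to Wilf [Wil68] and Lindström [Lin69], and it is used for the rank of AND-functions in [BW01]. The new part is the extraction of actual flats from a partly learned automaton, with a proof that each failure of the extraction enlarges the automaton.

Theorem 5.7 is a short combination of Blum's conversion of trees to decision lists [Blu92] with the nested differences of [HSW90]. We have not seen it stated before. Without membership queries, polynomial time is impossible even for ordinary trees, under a subexponential LWE assumption [Var26].

### 1.2 Organization

Section 2 defines flats, trees and the learning model. Section 3 presents the algorithm that uses generic queries, and section 4 implements these queries. Decision trees are treated in section 5. Section 6 gives extensions and open problems.

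## 2 Preliminaries

We write $[N]=\{1,\ldots,N\}$. For a statement $P$, the symbol $[P]$ is $1$ if $P$ holds and $0$ otherwise.

### 2.1 Flats

A *closure system* on a set $X$ is a family of subsets, called *flats*, that contains $\emptyset$ and $X$ and is closed under intersection. The smallest flat containing $S\subseteq X$ is denoted $\langle S\rangle$. We put $W\vee U=\langle W\cup U\rangle$, and write $W\vee x$ when $U=\{x\}$. For every flat $V$,

$$[W\vee U\subseteq V]=[W\subseteq V]\cdot[U\subseteq V]. \tag{1}$$

The *height* $ht(W)$ is the largest $j$ for which there is a chain of flats $\emptyset=W_0\subsetneq\cdots\subsetneq W_j=W$. We assume that $\lambda=ht(X)$ is finite.

An *alphabet* $R$ is the rationals, an explicitly given finite field, or a ring $Z_k$. The flats of $R^n$ are the empty set and the cosets of submodules. The solution set of any system of linear equations is a flat.

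Over a field $\lambda=n+1$, and over $Z_k$ we have $\lambda\le n\log_2k+1$. Every submodule is generated by $n$ vectors. Generators and membership can be computed in polynomial time, by Gaussian elimination or by the Hermite normal form [KB79].

We call $R$ *$s$-large* if it has $2ns+1$ elements whose pairwise differences are invertible. This holds for a field with more than $2ns$ elements. It holds for $Z_k$ when all prime factors of $k$ exceed $2ns$, with the elements $0,1,\ldots,2ns$.

### 2.2 Decision trees

All trees have leaves labeled $+1$ or $-1$. We consider three kinds.

In a *tree with defaults* over $R^n$, each inner node lists some pairwise disjoint flats. It has one edge for each of them, and one *default* edge, taken when the input is in none of them. For example, a node may compute a linear form modulo $k$, treat a few of its values separately, and send all other values to the default edge. This is a succinct form of the $k$-ary trees of [KM93].

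The input of a *word tree* is $n$ words of $w$ bits. We view it both as an element of $GF(2^w)^n$ and, through a fixed basis, as an element of $\{0,1\}^{nw}$. A node tests either the parity of a set of bits, or membership in a flat of $GF(2^w)^n$. Thus one node can test any number of equalities between exclusive-ors of words.

In a *$p$-ary tree*, for a prime $p$, each node computes a linear form over $GF(p)$ and has one child for each value. The case $p=2$ is the main model of [KM93].

### 2.3 Learning Model

The target is a function $f:X\to K$, where $K$ is the rationals or an explicitly given finite field. A *membership query* on $x$ returns $f(x)$. An *equivalence query* on $h:X\to K$ either confirms that $h=f$, or returns an arbitrary *counterexample* $x$ with $h(x)\ne f(x)$. The learner is given the size parameters of the target class. Running times are also allowed to be polynomial in the bit lengths of the coefficients and of the counterexamples.

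Equivalence queries can be simulated by random labeled examples [Ang88]. Each exact learning algorithm below therefore gives an algorithm that, under *any* distribution, achieves error $\varepsilon$ with probability $1-\delta$. The overhead is polynomial in $1/\varepsilon$ and $\log 1/\delta$.

## 3 Learning from generic queries

In this section the closure system is arbitrary. Fix a representation

$$f=\sum_{i=1}^{s}g_i\cdot 1_{V_i}, \tag{2}$$

where $s\ge1$, the $V_i$ are nonempty flats, and $g_i:V_i\to K$. On a first reading the $g_i$ may be taken to be constants. The *generic part* of $f$ on a nonempty flat $W$ is the function $f_W:W\to K$ given by

$$f_W=\sum_{i:\,W\subseteq V_i}g_i|_W .$$

A *generic query* on $W$ returns $f_W$. Note that $f_{\langle x\rangle}(x)=f(x)$.

A *test* is a pair $\tau=(C,y)$, where $C$ is a flat and $y\in C$. We write $U\vee\tau=(U\vee C,y)$ and $\tau_x=(\langle x\rangle,x)$. Define a matrix, with a row for each flat (including $\emptyset$) and a column for each test, by

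$$M(W,\tau)=f_{W\vee C}(y).$$

By definition,

$$M(W\vee U,\tau)=M(W,U\vee\tau). \tag{3}$$

**Lemma 3.1** *The rank of $M$ is at most $s$.*

**Proof:** By (1), $M(W,\tau)=\sum_i[W\subseteq V_i]\cdot e_i(\tau)$, where $e_i(\tau)$ is $g_i(y)$ if $C\subseteq V_i$ and is $0$ otherwise. □

The algorithm maintains a *basis*. This consists of flats $U_1,\ldots,U_r$ and tests $\tau_1,\ldots,\tau_r$ for which the matrix $H=(M(U_a,\tau_b))_{a,b}$ is invertible. Define a row vector and a column vector by

$$\rho(W)=\big(M(W,\tau_1),\ldots,M(W,\tau_r)\big)H^{-1},\qquad \gamma(\tau)=\big(M(U_1,\tau),\ldots,M(U_r,\tau)\big)^{T}.$$

A pair $(W,\tau)$ is a *violation* if $M(W,\tau)\ne\rho(W)\gamma(\tau)$. We allow $r=0$, in which case all vectors and their products are zero.

**Lemma 3.2** *Adding the flat and the test of a violation to a basis gives a basis. This can happen at most $s$ times.*

**Proof:** The determinant of the enlarged matrix is $\det H\cdot\big(M(W,\tau)-\rho(W)\gamma(\tau)\big)$, which is not zero. Lemma 3.1 gives $r\le s$. □

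For a point $x$, let $T_x$ be the $r\times r$ matrix whose $a$-th row is $\rho(U_a\vee x)$. Informally, $T_x$ keeps the terms whose flats contain $x$, and $I-T_x$ keeps the others. We do not assume that these matrices commute or that they are projections.

The algorithm also maintains a list $x_1,\ldots,x_N$ of counterexamples. For $S\subseteq[N]$, let $\langle S\rangle$ be the flat generated by $\{x_j:j\in S\}$, and let $cl(S)=\{j:x_j\in\langle S\rangle\}$. For $B\subseteq[N]$ define

$$\beta_B=\rho(\emptyset)\,E_1E_2\cdots E_N,\qquad E_j=\begin{cases}T_{x_j}&\text{if } j\in B\\ I-T_{x_j}&\text{if } j\notin B.\end{cases}$$

Let $\mathcal B_N=\{B\subseteq[N]:\beta_B\ne0\}$. Each member of $\mathcal B_N$ is a guess at the set of counterexamples that lie in one flat of the target.

Summing over both choices of $E_j$ for every $j\notin S$ gives

$$\sum_{B\supseteq S}\beta_B=\rho(\emptyset)\prod_{j\in S}T_{x_j}, \tag{4}$$

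with the product taken in increasing order of $j$. We say that $S$ is *confirmed* if the vector in (4) equals $\rho(\langle S\rangle)$.

**Lemma 3.3** *Given a set $S$ that is not confirmed, we can find a violation with polynomially many (in $r$ and $N$) generic queries and field operations.*

**Proof:** Let $y_1,\ldots,y_\ell$ be the points indexed by $S$, in order. Let $W_0=\emptyset$ and $W_j=W_{j-1}\vee y_j$. If $\rho(W_{j-1})T_{y_j}=\rho(W_j)$ held for every $j$, then $S$ would be confirmed. We can therefore find a $j$ for which it fails.

Multiply both sides by $H$, and choose a coordinate $b$ in which they differ. By (3), this coordinate on the left is

$$\sum_a\rho(W_{j-1})_a\,M(U_a\vee y_j,\tau_b)=\rho(W_{j-1})\,\gamma(y_j\vee\tau_b).$$

On the right it is $M(W_j,\tau_b)=M(W_{j-1},y_j\vee\tau_b)$. Hence $(W_{j-1},\,y_j\vee\tau_b)$ is a violation. □

### The Algorithm

A finite family $\mathcal W$ of nonempty flats determines a hypothesis. Working from larger flats to smaller ones, define $h_W:W\to K$ for $W\in\mathcal W$ by

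$$h_W=f_W-\sum_{W'\in\mathcal W,\ W'\supsetneq W}h_{W'}|_W. \tag{5}$$

Let $h[\mathcal W]=\sum_{W\in\mathcal W}h_W\cdot1_W$. The algorithm, shown in Figure 1, uses the family $\mathcal W_N=\{\langle B\rangle: B\in\mathcal B_N,\ B\neq\emptyset\}$.

```
ALGORITHM Learn
    Start with the empty basis and N = 0.
    REPEAT
        Ask an equivalence query on h[W_N]. IF it is correct THEN STOP.
        N = N + 1;  x_N = the counterexample.
        Compute B_N from B_{N-1}.
        IF Check finds a violation THEN
            add it to the basis;  N = 0.
```

Figure 1: Algorithm Learn

Subroutine `Check` verifies three conditions:

1. $B\cup B'$ is confirmed for all $B,B'\in\mathcal B_N$, including $B=B'$.
2. $cl(B)$ is confirmed for all $B\in\mathcal B_N$.
3. $\{N\}$ is confirmed, and $(\langle S\rangle,\tau_{x_N})$ is not a violation when $S=\{N\}$ or $S\in\mathcal B_N$.

If a condition fails, it returns a violation, either directly or by Lemma 3.3. Otherwise we say that the check *passes*.

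### Detailed analysis

The first condition prevents $\mathcal B_N$ from growing exponentially.

**Lemma 3.4** *If the check passes, then $|\mathcal B_N|\le s$.*

**Proof:** Since $H$ is invertible, for each $B'\in\mathcal B_N$ there is an index $b(B')$ with $(\beta_{B'}H)_{b(B')}\ne0$. For $B,B'\in\mathcal B_N$, equation (3) and condition 1 give

$$\begin{aligned}M\big(\langle B\rangle,\ \langle B'\rangle\vee\tau_{b(B')}\big)&=\big(\rho(\langle B\cup B'\rangle)H\big)_{b(B')}\\&=\sum_{A\in\mathcal B_N}[B\subseteq A]\cdot[B'\subseteq A]\,(\beta_AH)_{b(B')}.\end{aligned}$$

The square matrix with these entries is thus a product $ZY$, where

$$Z(B,A)=[B\subseteq A],\qquad Y(A,B')=[B'\subseteq A]\,(\beta_AH)_{b(B')}.$$

Order $\mathcal B_N$ by cardinality. Then $Z$ is upper triangular, $Y$ is lower triangular, and neither has a zero on its diagonal. Hence $M$ has rank at least $|\mathcal B_N|$, and Lemma 3.1 applies. □

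The second condition shows that each guess is cut out by a flat. This allows it to be used on points outside the list.

**Lemma 3.5** *If the check passes, then $cl(B)=B$ for every $B\in\mathcal B_N$.*

**Proof:** Suppose not, and let $B\in\mathcal B_N$ be maximal with $cl(B)\ne B$. Both $B$ and $cl(B)$ are confirmed, and they generate the same flat. Therefore,

$$\sum_{A\supseteq B}\beta_A=\sum_{A\supseteq cl(B)}\beta_A .$$

If $A\in\mathcal B_N$ strictly contains $B$, then by maximality $A=cl(A)\supseteq cl(B)$. The two sums thus differ exactly by $\beta_B$. So $\beta_B=0$, a contradiction. □

The third condition shows that the new hypothesis corrects the last mistake.

**Lemma 3.6** *If the check passes, then $h[\mathcal W_N](x_N)=f(x_N)$.*

**Proof:** Write $x=x_N$ and $\gamma=\gamma(\tau_x)$. Let $A,B\in\mathcal B_N$. By Lemma 3.5, $\langle B\rangle\subseteq\langle A\rangle$ if and only if $B\subseteq A$. Likewise, $x\in\langle B\rangle$ if and only if $N\in B$.

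Let $B\in\mathcal B_N$ contain $N$. By (5) and conditions 3 and 1,

$$\sum_{A\supseteq B}h_{\langle A\rangle}(x)=f_{\langle B\rangle}(x)=M(\langle B\rangle,\tau_x)=\rho(\langle B\rangle)\gamma=\sum_{A\supseteq B}\beta_A\gamma,$$

where $A$ ranges over $\mathcal B_N$. Induction from larger sets to smaller ones gives $h_{\langle B\rangle}(x)=\beta_B\gamma$ for all such $B$. Using condition 3 again,

$$h[\mathcal W_N](x)=\sum_{B\ni N}\beta_B\gamma=\rho(\langle x\rangle)\gamma=M(\langle x\rangle,\tau_x)=f(x).$$

□

By a *basic operation* we mean an arithmetic operation in $K$, a test of whether a point lies in the flat generated by given points, or an evaluation, restriction or subtraction of the functions in (5).

**Theorem 3.7** *Let $f$ have the form (2) over a closure system of height $\lambda$. Algorithm* `Learn` *identifies $f$ with at most $(s+1)(s\lambda+1)$ equivalence queries, and with a number of generic queries and basic operations polynomial in $s$ and $\lambda$. Every hypothesis uses at most $s$ flats. Each $h_W$ is a combination of the functions $g_i|_W$ with $W\subseteq V_i$, with integer coefficients of absolute value at most $2^s$.*

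**Proof:** Call a period in which the basis is fixed a *phase*. By Lemma 3.2 there are at most $s+1$ phases. Within a phase, let

$$P_N=\sum_{B\in\mathcal B_N}ht(\langle B\rangle).$$

We have $P_0=0$. We claim that $P_N>P_{N-1}$ whenever the check passes at step $N$.

A set $B\subseteq[N-1]$ has two *children*, $B$ and $B\cup\{N\}$. Their vectors are obtained from the vector of $B$ by multiplying by $I-T_{x_N}$ and by $T_{x_N}$, so they add up to it. Hence each member of $\mathcal B_N$ is a child of a member of $\mathcal B_{N-1}$, and each member of $\mathcal B_{N-1}$ has a child in $\mathcal B_N$. The flat of a child contains the flat of its parent, so $P_N\ge P_{N-1}$.

Suppose that equality holds. No parent has both children in $\mathcal B_N$, because $\langle B\cup\{N\}\rangle$ has positive height. Each parent therefore has exactly one child there, of the same height and hence with the same flat. So $\mathcal W_N=\mathcal W_{N-1}$ and the hypothesis is unchanged. This contradicts Lemma 3.6, since $x_N$ was a counterexample.

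By Lemma 3.4, $P_N\le s\lambda$ when the check passes. A phase thus has at most $s\lambda$ passing checks, and at most $s\lambda+1$ equivalence queries.

The family $\mathcal B_N$ is computed only when $N=1$ or the previous check passed. It therefore has at most $2s$ members, and each check takes polynomially many operations. Every flat that the algorithm uses is generated by counterexamples, possibly from earlier phases, and can be stored as a list of them.

Finally, list $\mathcal W_N$ with larger flats first. By (5) and induction, the coefficients of the $j$-th function $h_W$ are at most $2^{j-1}$ in absolute value. □

## 4 Sums of flats over large alphabets

We now answer generic queries using membership queries. Let $f=\sum_i c_i1_{V_i}$ have at most $s$ terms, where $c_i\in K$ and the $V_i$ are nonempty flats of $R^n$. Each $f_W$ is then a constant.

**Lemma 4.1** *Let $R$ be $s$-large, as witnessed by $t_0,\ldots,t_{2ns}$. Let $W=u_0+\mathrm{span}(u_1,\ldots,u_n)$, and let*

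$$y(t)=u_0+tu_1+\cdots+t^nu_n.$$

*Then $f(y(t_j))=f_W$ for more than half of the indices $j$.*

**Proof:** All the points $y(t)$ lie in $W$. Suppose that $V_i=v+U$ does not contain $W$, where $U$ is a submodule. Then $y(t)-v$, taken modulo $U$, is a polynomial of degree at most $n$ with coefficients in $R^n/U$. These coefficients are not all zero, since otherwise $W\subseteq V_i$.

The Vandermonde matrix of any $n+1$ of the $t_j$ is invertible over $R$, so the polynomial vanishes at no more than $n$ of them. In total, at most $ns$ indices $j$ have $y(t_j)$ in some $V_i$ that does not contain $W$. At every other index $f(y(t_j))=f_W$. □

Call a representation *reduced* if its flats are distinct and nonempty and its coefficients are nonzero.

**Corollary 4.2** *If $R$ is $s$-large, a function has at most one reduced representation with at most $s$ terms.*

**Proof:** By Lemma 4.1, two such representations have the same generic part on every nonempty flat. Suppose that they differ, and take a maximal flat $W$ whose coefficients in them differ. The generic parts on $W$ then differ by the same nonzero amount, a contradiction. □

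It remains to bound the sizes of numbers over the rationals. If $R$ is the rationals, we take $u_0$ to be a counterexample and each other $u_j$ to be a difference of counterexamples or zero. The queries then have polynomial length.

If $K$ is the rationals, every entry of $M$ is a sum of some of the $c_i$. The entries of $\rho(W)$ and $T_x$ are determinants of order at most $s$ in such entries, divided by $\det H$. Each $\beta_B$ is a product of at most $s\lambda+2$ such vectors and matrices. So all numbers have polynomial length.

Theorem 3.7, Lemma 4.1 and Corollary 4.2 now give the main result.

**Theorem 4.3** *Let $R$ be an $s$-large alphabet, and let $f:R^n\to K$ be a linear combination of at most $s$ indicators of flats. There is a deterministic algorithm that finds the unique reduced representation of $f$ with at most $s$ terms, using membership and equivalence queries. Every hypothesis is a linear combination of at most $s$ indicators of flats. The running time is polynomial in $n$, $s$, the bit lengths of the coefficients and counterexamples, and, when $R$ is finite, $\log|R|$.*

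### 4.1 Flats with characters

Let $R=GF(2^w)$. For $z\in\{0,1\}^{nw}$, let $\chi_z(x)=(-1)^{z\cdot x}$. We consider functions $f:R^n\to\{+1,-1\}$ of the form

$$f=\frac1D\sum_{i}\epsilon_i\,\chi_{z_i}1_{V_i}. \tag{6}$$

Here there are at most $s$ terms, repetitions are allowed, $\epsilon_i=\pm1$, $D$ is a positive integer, and the $V_i$ are flats over $R$. Since $|f|=1$, we have $D\le s$.

The generic part is now a function with a sparse Fourier spectrum. To find it we use the following result.

**Theorem 4.4 ([KM93, Theorem 4.12])** *Suppose we are given membership queries to $\varphi:\{0,1\}^\ell\to\{+1,-1\}$, a bound $L\ge\sum_z|\hat\varphi(z)|$, and $\varepsilon>0$. A deterministic algorithm lists the nonzero Fourier coefficients of a function $g$ with $E[(\varphi-g)^2]\le\varepsilon$, in time polynomial in $\ell$, $L$ and $1/\varepsilon$.*

**Lemma 4.5** *If $2^w>4s$, a generic query to (6) can be answered with membership queries in deterministic time polynomial in $n$, $w$ and $s$.*

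**Proof:** If $W$ is a point, one membership query suffices. Otherwise choose a $GF(2)$-affine bijection $A:\{0,1\}^\ell\to W$. Put $\varphi=f\circ A$ and $\psi=f_W\circ A$.

After composition with $A$, a nonzero term of (6) is $\pm1/D$ times a character times the indicator of an affine subspace. If the subspace has density $\delta$, the term has $1/\delta$ nonzero Fourier coefficients, each of absolute value $\delta/D$. Hence $\sum_z|\hat\varphi(z)|\le s/D$.

If $W\not\subseteq V_i$, then $W\cap V_i$ is empty or is a proper flat of $W$ over $GF(2^w)$, so $\delta\le2^{-w}$. Thus, for every $z$,

$$|\hat\varphi(z)-\hat\psi(z)|\le\frac{s2^{-w}}{D}<\frac1{4D}.$$

Apply Theorem 4.4 with $\varepsilon=1/(16D^2)$. By Parseval's identity, $|\hat g(z)-\hat\varphi(z)|\le1/(4D)$ for every $z$. Each $\hat\psi(z)$ is an integer multiple of $1/D$. Rounding the coefficients of $g$ to the nearest such multiple therefore gives $\psi$ exactly. □

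By Theorem 3.7, each $h_W$ is a combination of at most $s$ characters on $W$, with short coefficients. So the basic operations take polynomial time. The entries of $M$ are multiples of $1/D$ bounded by $s$, and the earlier estimates on the sizes of numbers apply. This proves the following.

**Theorem 4.6** *Boolean functions of the form (6), with $2^w>4s$, are exactly learnable from membership and equivalence queries in deterministic time polynomial in $n$, $w$ and $s$.*

## 5 Decision trees

We first count the terms needed to represent a tree with defaults.

**Lemma 5.1** *Let a tree with defaults have $m$ leaves, out-degree at most $b$, and at most $t$ default edges on each path. Then it computes a signed sum of at most $mb^t$ indicators of flats.*

**Proof:** The indicator of reaching a leaf is the product of the indicators of the edges on its path. A listed edge contributes the indicator of one flat. A default edge contributes $1-\sum_j1_{A_j}$, where the $A_j$ are the disjoint flats listed at its node. This factor has at most $b$ terms.

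A product of indicators of flats is the indicator of a flat. Expanding therefore gives at most $b^t$ terms for each leaf. □

Together with Theorem 4.3 this yields:

**Theorem 5.2** *If $R$ is $mb^t$-large, the trees of Lemma 5.1 are exactly learnable from membership and equivalence queries. The algorithm is deterministic, its hypotheses are sums of flats, and its running time is polynomial in $n$, $mb^t$ and the bit length of the inputs.*

The time is polynomial in $n$ and $m$ for binary trees with $O(\log n)$ default edges on each path, and in particular for binary trees of logarithmic depth. It is also polynomial for trees of any depth and out-degree in which default edges lead to leaves, since then $t\le1$.

We turn to word trees.

**Lemma 5.3** *A word tree of depth $d$ computes a function of the form (6) with $D=2^d$ and $s=8^d$.*

**Proof:** Suppose that the path to a leaf has $a$ parity tests and $c$ failed membership tests. Each parity test contributes a factor $(1\pm\chi_z)/2$. Each membership test contributes $1_V$ or $1-1_V$.

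The product is $2^{-a}$ times a sum of $2^{a+c}$ terms of the form $\pm\chi_z1_V$. Repeating each term $2^{d-a}$ times puts it over the denominator $2^d$. This gives $2^{d+c}\le4^d$ terms, and there are at most $2^d$ leaves. □

Theorem 4.6 now gives:

**Theorem 5.4** *Word trees of depth $d$, on $n$ words of $w\ge3d+3$ bits, are exactly learnable from membership and equivalence queries in deterministic time polynomial in $n$, $w$ and $2^d$.*

This class contains the depth $d$ trees that are identified exactly in [KM93], after padding the input to whole words. Unlike those trees, its members may have exponentially many nonzero Fourier coefficients. Equivalence queries are necessary, since a single node can test whether the input equals a secret point.

### Small alphabets

Over $GF(2)$ the generic part is not determined by the function, because the whole space is the sum of two hyperplanes. We use a different argument, which is slower but applies to every tree and needs no membership queries.

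**Lemma 5.5** *The leaves of a $p$-ary tree with $m$ leaves can be numbered $1,\ldots,m$, and assigned polynomials $Q_1,\ldots,Q_m$ over $GF(p)$ of degree at most $(p-1)\log_2m$, with the following property. If $x$ reaches leaf $i$, then $Q_i(x)=1$ and $Q_j(x)=0$ for all $j<i$.*

**Proof:** At each node call one child with the most leaves *heavy*, and the others *light*. A light child has at most half of the leaves of its parent, so a path has at most $\log_2m$ light edges. Number the leaves in depth-first order, always visiting the heavy child last.

An edge with condition $\ell(x)=a$ has indicator $1-(\ell(x)-a)^{p-1}$. Let $Q_i$ be the product of the indicators of the light edges on the path to leaf $i$.

If $x$ reaches leaf $i$, then $Q_i(x)=1$. For $j<i$, consider the node where the paths to $i$ and $j$ separate. The path to $j$ takes an edge that is visited earlier, and is therefore light. Since $x$ does not take that edge, $Q_j(x)=0$. □

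Let $\phi(x)\in GF(p)^\Delta$ list the values at $x$ of all monomials of degree at most $(p-1)\log_2m$, including the constant. Then $\Delta\le(n+1)^{(p-1)\log_2m}$.

The learner keeps subspaces $L_1,L_2,\ldots$ of $GF(p)^\Delta$, all initially zero. The *level* of $x$ is the largest $j\ge0$ such that $\phi(x)$ belongs to each of $L_1,\ldots,L_j$. It is finite, since $\phi(x)\ne0$. The hypothesis predicts $(-1)^j$ on points of level $j$. When a counterexample $x$ has level $j$, the learner *inserts* it in $L_{j+1}$, that is, it adds $\phi(x)$ to the generators of $L_{j+1}$.

**Lemma 5.6** *This learner receives at most $m\Delta$ counterexamples.*

**Proof:** Every insertion increases the dimension of a subspace. It suffices to show that at most $m$ of the subspaces are nonzero at any time.

A point inserted in $L_j$ has label $(-1)^j$. For a nonzero $L_j$, let $a_j$ be the smallest number of a leaf reached by a point inserted in $L_j$. Leaf $a_j$ then has label $(-1)^j$.

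Let $x$ be a point inserted in $L_{j+1}$, with $j\ge1$. Then $\phi(x)\in L_j$, so $L_j$ is nonzero. For $i<a_j$, the polynomial $Q_i$ is a linear function of $\phi$ that vanishes on all generators of $L_j$, by Lemma 5.5. Hence $Q_i(x)=0$, and $x$ reaches a leaf numbered at least $a_j$. It does not reach leaf $a_j$, because its label is $(-1)^{j+1}$.

Therefore $1\le a_1<a_2<\cdots\le m$. □

Predictions and insertions are done by Gaussian elimination in dimension $\Delta$. We obtain:

**Theorem 5.7** *For every fixed prime $p$, the $p$-ary trees with $m$ leaves are exactly learnable from equivalence queries alone in deterministic time $n^{O(\log m)}$. In particular, decision trees with linear operations over $GF(2)$ are learnable under every distribution, from random examples only, in time polynomial in $n^{\log m}$, $1/\varepsilon$ and $\log1/\delta$. The hypotheses are not trees.*

## 6 Extensions and Open Problems

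Randomization weakens the condition on the alphabet in Theorem 4.3. It is enough that the finite field has at least $3s$ elements, or that all prime factors of $k$ are at least $3s$. A random point of $W$ then lies in a given flat not containing $W$ with probability at most $1/(3s)$. So $f=f_W$ on at least two thirds of $W$, and a majority of random samples answers a generic query with high probability.

Some condition of this kind is needed for the representation to be unique. Over a field with at most $s$ elements, the constant $1$ is both a single flat and a sum of at most $s$ parallel hyperplanes.

Theorem 3.7 applies whenever generic queries can be answered. For example, let the nonempty flats of $\{0,1\}^n$ be the sets $\{x:x\ge a\}$, and let the $g_i$ be constants. The generic part on such a flat is $f(a)$, and we recover the proper learning of sparse polynomials [SS96].

The main open problem is whether polynomial size decision trees with linear operations over $GF(2)$ can be learned in polynomial time, under every distribution, with membership queries. The method of section 3 needs a consistent choice of generic parts, and over a small field we do not know how to make one.

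Over large alphabets, it is open whether the bound on default edges can be removed from Theorem 5.2. A union of $m\le n$ independent hyperplanes is computed by a tree with $m+1$ leaves, but its expansion into flats has $2^m-1$ terms. A solution would therefore need hypotheses of a different form.
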